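\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{{f^\ast}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Id}{Id}

\title{Goal-Dependent Values Are Learnable\\ from Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

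\begin{abstract}
A function class that contains the optimal value function of one task is not
enough for sample-efficient reinforcement learning, even from data that cover
every policy. The usual remedies are Bellman completeness, a correct
transition model, or a simulator. We prove that none of them is needed if the
class contains the optimal value and policy \emph{for every goal state}. Such
a class need not determine the transitions.

From a dataset with bounded concentrability, we learn to reach all goals with
total error $O(\sqrt{\log N/n})$, for $N$ hypotheses and $n$ transitions. The
constant is polynomial in the concentrability and in the total mass of the
goal-dependent value. The state space may be continuous, so that no given
goal is ever reached.

Online, we introduce a way to share one temporal difference among all
hypotheses. It gives regret $O(T^{3/4})$ for any sequence of tasks with
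realizable values, under bounded coverability and without resets. The only
side information is a model of successor states, which may be wrong by a
polynomial factor. Combining the two methods, we learn every goal of a
continuous space from polynomially many episodes, provided the value of a goal
never exceeds a bounded multiple of its initial value. Without this proviso
the problem is exponentially hard.
\end{abstract}

\tableofcontents

\section{Introduction, Overview of Results}

The \emph{goal-dependent value function} of an environment gives, for each
state $s$ and each goal $g$, the largest discounted number of visits to $g$
that can be obtained from $s$. In a large space almost every goal is visited
with negligible probability, and in a continuous space with probability zero.
Blier, Tallec and Ollivier \cite{BTO} showed that this object still exists as
a measure in $g$, and that it has temporal difference (TD) updates of finite
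variance. They argued that learning it, or learning the closely related
\emph{successor states}, can remedy the inefficiency of learning a single
value function.

This leaves the main question open. With function approximation and stochastic
dynamics, can one actually learn to reach every goal, from a number of samples
that does not depend on the size of the space?

There is good reason for doubt. For a single reward, \emph{realizability} (the
optimal value function belongs to a known class) does not give polynomial
sample complexity, even when the data cover every policy. This was conjectured
in \cite{ChenJiang} and proved in \cite{Foster}. The goal-dependent problem
consists of infinitely many such problems, each with an infinitely sparse
reward.

We show that realizability does suffice for the goal-dependent problem. The
reason is that the values for the other goals carry information that a single
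value function lacks. Read as a function of $s$, the goal-dependent value
solves a Bellman equation. Read as a measure in $g$, it is an upper bound on
where any policy can go, in one step or in many. Our bounds depend on the total
mass $\Lambda$ of this measure, a quantity already singled out in \cite{BTO}.

\paragraph{Overview of results.}
A \emph{hypothesis} is a goal-dependent value function together with a
goal-dependent policy. The learner has $N$ hypotheses, one of which is correct.

\begin{itemize}
\item A hypothesis is much less than a model. Even when the correct one is
known, optimizing a reward located at two states can require as many samples
as there are states (Proposition~\ref{prop:notmodel}).

\item From $n$ off-policy transitions with concentrability $C$, we find a
goal-dependent policy whose suboptimality, \emph{summed over all goals}, is
$O(C^2\Lambda\sqrt{\log N/n})$ (Theorem~\ref{thm:offline}). Thus the barrier
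of \cite{Foster} does not apply to goal-dependent values.

\item Online, the difficulty is that an episode tests only the hypothesis that
was played. We show how to charge its TD error to the other hypotheses, by a
ridge regression over the possible next states
(Proposition~\ref{prop:share}).

\item This solves online learning for \emph{arbitrary} rewards under
realizability and coverability, given any crude upper bound on the transitions
(Theorem~\ref{thm:online}). Goal-dependent values provide such a bound, and so
does a successor state model that is wrong by a large factor. This takes the
place of the exact simulator used in \cite{Resets}.

\item Finally, we learn all goals of a continuous space by interaction alone,
in polynomially many episodes, if the value of each goal is at most $K$ times
its value at the initial state (Theorem~\ref{thm:dirac}). This condition
cannot be dropped (Proposition~\ref{prop:tree}).
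\end{itemize}

The results concern the number of samples. We make no claim of computational
efficiency; Section~\ref{sec:discussion} lists the other limitations.

\paragraph{Some related work.}
Unbiased updates for infinitely sparse goals are derived in \cite{BTO,BO},
without sample complexity bounds for control. Such bounds exist for tabular
and linear mixture environments \cite{AdaGoal}, and offline for bounded goal
rewards \cite{ZhuZhang}, where stochastic dynamics are handled through a
transition model. Conditions under which goal-dependent $Q$-functions
determine the transitions are studied in \cite{Letcher}. We use only a state
value function and a policy.

For one reward, \cite{BVFT} learn offline from realizability alone if every
transition has bounded density with respect to the data distribution. This is
much stronger than concentrability. It fails, for instance, if the state
contains a persistent context with many possible values. In \cite{Jia}, the
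general obstacle is traced to the concentrability of a surrogate environment
built from the value functions, which can be exponentially larger than that of
the true one. Our offline proof rests on the fact that a surrogate built from
goal-dependent values has no such defect.

Online, the mass of the goal-dependent value equals, up to factors of the
horizon and the number of actions, the \emph{coverability} of \cite{Cover}.
Published guarantees for coverable problems add Bellman completeness
\cite{Cover}, realizable density ratios \cite{Glow}, or resets to visited
states \cite{Resets}.

We borrow several tools: the exact integration of Dirac rewards \cite{BTO},
tests between convex sets of distributions \cite{LeCam,Birge}, the
Cauchy--Schwarz argument for coverability \cite{Cover}, exponential weights
with an optimistic bonus \cite{FeelGood}, the Soft-Bayes mixture
\cite{SoftBayes}, and no-regret training of a policy on its own states
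\cite{DAgger}. As far as we know, the stability and sharing arguments
(Propositions~\ref{prop:stable} and~\ref{prop:share}) are new.

\section{Notation for Goal-Dependent Values}

The state space $\St$ is a Polish space with a known $\sigma$-finite reference
measure, written $\mathrm{d}x$ or $\mathrm{d}g$, such as the counting or
Lebesgue measure. There are $A<\infty$ actions. Transitions have an unknown
Borel density $p(x|s,a)$, and we write
$P_a\varphi(s)=\int p(x|s,a)\varphi(x)\dd x$. The discount factor is
$0<\gamma<1$ and $H=1/(1-\gamma)$. Ordinary policies are denoted by $\sigma$,
and are stationary and deterministic unless stated otherwise. The successor
measure of $\sigma$ is
$M^\sigma(s,\cdot)=\sum_{t\geq0}\gamma^t\Pr(x_t\in\cdot)$, where $(x_t)$
follows $\sigma$ from $x_0=s$.

\paragraph{Goal-dependent values.}
A goal-dependent policy $\pi$ chooses the action $\pi(s,g)$ at state $s$ for
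goal $g$. Its value is
\[
v^\pi(s,g)=\sum_{t\geq0}\gamma^t\,\E\,[\,p(g|x_t,a_t)\,],
\qquad x_0=s,\quad a_t=\pi(x_t,g).
\]
In a countable space this is the discounted number of arrivals at $g$. In a
continuous space it is the density of arrivals, that is, the value of a Dirac
reward at $g$. The optimal value $v^\ast$ is the increasing limit of value
iteration started at $0$. It satisfies $v^\pi\leq v^\ast$ and
\begin{equation}
\label{eq:bellman}
v^\ast(s,g)=\max_a\Big\{p(g|s,a)+\gamma\int p(x|s,a)\,v^\ast(x,g)\dd x\Big\}.
\end{equation}
We measure the quality of $\pi$ by its total loss over all goals,
\[
\Reg(\pi,s)=\int\big(v^\ast(s,g)-v^\pi(s,g)\big)\dd g .
\]
If goals are drawn in proportion to $v^\ast(s,\cdot)$, then the mean
\emph{relative} loss $1-v^\pi/v^\ast$ is at most $\Reg(\pi,s)/H$. So this
criterion remains meaningful however unlikely each goal is.

Define the kernel
$V^\ast(s,\mathrm{d}g)=\delta_s(\mathrm{d}g)+\gamma v^\ast(s,g)\dd g$. It is
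the supremum over actions of the measure $Q^\ast$ of \cite{BTO}. From
$v^\pi\leq v^\ast$ and \eqref{eq:bellman} we get, for all $\sigma$ and $a$,
\begin{equation}
\label{eq:dom}
M^\sigma\leq V^\ast,\qquad p(\cdot|s,a)\leq v^\ast(s,\cdot),\qquad
\gamma P_aV^\ast\leq V^\ast .
\end{equation}
Kernels act on functions from the left and on measures from the right, and
$\mu(\varphi)=\int\varphi\dd\mu$.

\paragraph{Hypotheses.}
The learner is given a set $\F$ of at most $N$ pairs $f=(v_f,\pi_f)$, with
$N\geq2$. Here $\pi_f$ is a Borel goal-dependent policy, and
$v_f\colon\St\times\St\to[0,\infty)$ is Borel with
\[
1\leq\int v_f(s,g)\dd g\leq\Lambda\qquad\text{for all }s.
\]
The class is \emph{realizable} if some $\fs\in\F$ has $v_\fs=v^\ast$ and
$\pi_\fs(s,g)$ attains the maximum in \eqref{eq:bellman}. In that case
$\Lambda\geq H$, so the mass of $V^\ast(s,\cdot)$ is at most
$1+\gamma\Lambda\leq\Lambda$.

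\paragraph{Data models.}
\emph{Offline}, we observe $n$ independent transitions $(s,a,s')$ with
$(s,a)\sim\rho$. The distribution $\rho$ is unknown, and $\rho_S$ is its
marginal on states.

\emph{Online}, every episode starts at a fixed state $s_0$, and the learner
cannot reset to any other state. To \emph{run} $\sigma$ means to follow it from
$s_0$ and stop after each transition with probability $1-\gamma$. The last
state-action pair then has law
\[
d^\sigma(\mathrm{d}s,a)=H^{-1}M^\sigma(s_0,\mathrm{d}s)\,\1_{\sigma(s)=a}.
\]
We denote by $C_0$ a known upper bound on $A\,V^\ast(s_0,\St)/H$. This is our
coverability constant. It is at least $1$, and if $\F$ is realizable we may
take $C_0=A\Lambda/H$.

\section{Learning Every Goal from a Fixed Dataset}
\label{sec:offline}

All proofs are in the Appendix.

\subsection{A Hypothesis Is Not a Model}

One might suspect that a correct hypothesis is a transition model in disguise.
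But \eqref{eq:bellman} is an equality only for the best action for each goal,
and this leaves much freedom.

\begin{prop}[Goal-dependent values do not determine the environment]
\label{prop:notmodel}
For every $m$ there are $2^m$ environments, with $m+4$ states and three
actions, that share one correct hypothesis of mass at most $3H$. There is a
known reward, located at two states, with the following property. After at
most $m/2$ episodes, any learner has expected suboptimality at least
$\gamma H/8$ for this reward in one of these environments.
\end{prop}

So we cannot proceed by estimating the transitions.

\subsection{Compatible Transitions and Stability}

For a probability density $q$ on $\St$, viewed as a possible law of the next
state, the Bellman gap of $f$ at $s$ is the integrable function
\[
R_f(s,q)(g)=q(g)+\gamma\int q(x)\,v_f(x,g)\dd x-v_f(s,g).
\]
If $f$ is correct and $q=p(\cdot|s,a)$, this is nonpositive, and it vanishes
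at the goals for which $f$ chooses $a$.

\begin{defi}[Compatible transitions and discrepancy]
The \emph{violation} of $f$ by $q$ at $(s,a)$ is
\[
\viol_f(s,a,q)=\int\Big([R_f(s,q)(g)]_+
+\1_{\pi_f(s,g)=a}\,[R_f(s,q)(g)]_-\Big)\dd g\ \in[0,2\Lambda].
\]
Let $\Pc_f(s,a)$ be the convex set of densities $q$ with zero violation. The
\emph{discrepancy} of $f$ from $h$ is
\[
D_{f,h}(s,a)=\inf_{q\in\Pc_h(s,a)}\viol_f(s,a,q),
\]
or $0$ if $\Pc_h(s,a)$ is empty. We write $D_{f,h}(s)=\sum_aD_{f,h}(s,a)$.
\end{defi}

The discrepancy is computed from the two hypotheses alone. When $D_{f,\fs}$ is
small, $f$ nearly solves the Bellman equation in \emph{some} environment
compatible with $\fs$. That environment may be very far from the true one. For
a single reward this would be of no use, since it could lead to states that the
data never cover. Here it cannot: every compatible environment obeys the same
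bound $V^\ast$ on its successor measures.

\begin{prop}[Stability]
\label{prop:stable}
If $\F$ is realizable, then for every $f\in\F$ and every state $s$,
\[
\int|v_f(s,g)-v^\ast(s,g)|\dd g\ \leq\ (V^\ast D_{f,\fs})(s).
\]
\end{prop}

\subsection{Testing Hypotheses with One Transition per State}

Call a function $\theta(s,a,g)$ \emph{admissible} for $f$ if
$-\1_{\pi_f(s,g)=a}\leq\theta(s,a,g)\leq1$. The violation is the largest value
of $\int\theta R_f$ over admissible $\theta$. As in \cite{BTO}, the Dirac reward
can be integrated over goals exactly. The statistic
\begin{equation}
\label{eq:stat}
\theta(s,a,s')+\int\theta(s,a,g)\,\big(\gamma v_f(s',g)-v_f(s,g)\big)\dd g
\end{equation}
lies in $[-2\Lambda,2\Lambda]$, and its mean over $s'\sim q$ is
$\int\theta R_f(s,q)$. By convexity, a single $\theta$ works against all the
transitions compatible with a rival hypothesis.

\begin{prop}[Tests]
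\label{prop:tests}
For $f\neq h$ and $\tau>0$ there is an admissible $\theta_{f,h}$, depending
only on $f$, $h$ and $\tau$, such that for all $(s,a)$ and all
$q\in\Pc_h(s,a)$,
\[
\int\theta_{f,h}(s,a,g)\,R_f(s,q)(g)\dd g\ \geq\ D_{f,h}(s,a)-\tau .
\]
\end{prop}

We also set $\theta_{f,f}=-\1_{\pi_f(s,g)=a}$, which tests the policy of $f$
against its own values. For $n$ samples and confidence $\delta$, we use the
tolerance
\[
\tau_n=2\Lambda\sqrt{2\ln(2N^2/\delta)/n}.
\]
Let $U_{f,h}(s,a,s')$ be the statistic \eqref{eq:stat} for $\theta_{f,h}$, and
$\hat U_{f,h}$ its empirical mean.

\begin{thm}[All goals from off-policy data]
\label{thm:offline}
Assume that $\F$ is realizable and that
\begin{equation}
\label{eq:conc}
(\rho_SV^\ast)(\mathrm{d}x)\leq C\,\rho(\mathrm{d}x,a)
\qquad\text{for every action }a.
\end{equation}
Let $\hat f$ minimize $\max_h\hat U_{f,h}$ over $f\in\F$. Then with
probability at least $1-\delta$,
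\[
\E_{s\sim\rho_S}\Reg(\pi_{\hat f},s)\ \leq\
16\,C^2\Lambda\sqrt{\frac{2\ln(2N^2/\delta)}{n}} .
\]
\end{thm}

In a countable space, $(\rho_SV^\ast)(x)=\max_\sigma(\rho_SM^\sigma)(x)$. So up
to factors of $H$, condition \eqref{eq:conc} is the usual all-policy
concentrability for the starting distribution $\rho_S$. It does not require
individual transitions to have bounded density with respect to $\rho_S$. The
algorithm does not need to know $C$ or the behavior policy.

\section{Exploration by Sharing Temporal Differences}
\label{sec:online}

Suppose we draw a hypothesis at random and run its policy. If it promised more
than it delivers, its TD error has positive mean along the run. But removing
hypotheses one at a time takes $N$ runs. The other hypotheses may have zero
mean TD error on this run, even if each would fail on its own.

Our remedy is to write the TD error of the hypothesis that was played, as a
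function of the next state, as a linear combination of the TD errors of the
others. It is enough to do this on the next states that are possible at all.

\subsection{The Sharing Rule}

\begin{defi}[Envelope]
A transition density $k$ is a \emph{$B$-envelope} if
$p(x|s,a)\leq B\,k(x|s,a)$ for all $s,a,x$.
\end{defi}

Let $\K$ be a finite set of transition densities that contains a $B$-envelope.
We do not need to know which one it is. Fix a number of rounds $T$, a number
$L>0$ with $L\geq\ln|\K|$, and $\lambda\in[4L/T,1]$. Let $\omega_1$ be uniform
on $\K$, and set $\beta=L/T$.

At round $t$ we are given a probability distribution $w_t$ over \emph{agents}.
Agent $i$ has a policy $\sigma_i$ and an error function
$u_i(s,a,s')\in[-1,1]$, jointly measurable in all arguments. All of these may
depend on the past. The round goes as follows.

\begin{enumerate}
\item Draw $i_t\sim w_t$ and run $\sigma_{i_t}$. Let $(s_t,a_t,s'_t)$ be the
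last transition.
\item Let $k_t=\sum_k\omega_t(k)\,k$. View each $u_j(s_t,a_t,\cdot)$ as a
vector $u_j$ in $L^2(k_t(\cdot|s_t,a_t))$. With
$\Sigma=\E_{j\sim w_t}[u_j\otimes u_j]$, compute the ridge coefficients
\[
c_t(j)=\big\langle u_{i_t},(\Sigma+\lambda)^{-1}u_j\big\rangle .
\]
\item \emph{Charge} each agent $j$ the amount
$b_t(j)=c_t(j)\,u_j(s_t,a_t,s'_t)$.
\item Update the envelope as in \cite{SoftBayes}:
\[
\omega_{t+1}(k)=\omega_t(k)
\Big(1-\beta+\beta\,\frac{k(s'_t|s_t,a_t)}{k_t(s'_t|s_t,a_t)}\Big).
\]
\end{enumerate}

Write $\bar u_i(s,a)=\int p(x|s,a)\,u_i(s,a,x)\dd x$. The coefficients $c_t$ do
not depend on $s'_t$. So an agent with $\bar u_j=0$ pays nothing in
expectation, however wrong the envelope is. On the other hand, the population
as a whole pays for the errors that its members make on their own runs.

\begin{prop}[Sharing]
\label{prop:share}
We have $|c_t(j)|\leq1/\lambda$ and $\E_{j\sim w_t}c_t(j)^2\leq1/(4\lambda)$.
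Moreover,
\[
\E\sum_{t=1}^T\E_{j\sim w_t}b_t(j)\ \geq\
\E\sum_{t=1}^T\E_{i\sim w_t}\,d^{\sigma_i}(\bar u_i)\ -\ 2T\sqrt{BC_0\lambda}.
\]
\end{prop}

\subsection{Arbitrary Rewards, with Successor States as Side Information}

Consider any set of tasks $z$, with rewards $r_z(s,a,s')\in[0,1]$. We assume
that the function $r_z(s,a,\cdot)$ is revealed when $(s,a)$ is visited. This
covers known rewards, and unknown deterministic rewards $r_z(s,a)$. Let
$W^\sigma(s,z)$ and $W^\ast(s,z)$ be the ordinary value functions.

Each of $N$ hypotheses $f$ now proposes values $W_f(s,z)\in[0,H]$ and actions
$\sigma_f(s,z)$. Before round $t$ a task $z_t$ is announced. It may be chosen by
an adversary who sees the past. We apply the sharing rule with the hypotheses
as agents, with policies $\sigma_f(\cdot,z_t)$ and errors
\[
u_f(s,a,s')=H^{-1}\,\1_{\sigma_f(s,z_t)=a}\,
\big(W_f(s,z_t)-r_{z_t}(s,a,s')-\gamma W_f(s',z_t)\big).
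\]
The weights start uniform, and are updated by
\[
w_{t+1}(f)\propto w_t(f)\exp\Big(-\eta\big(b_t(f)-H^{-2}W_f(s_0,z_t)\big)\Big).
\]
We take $L=\ln N$, $\lambda=\sqrt{L/(BC_0T)}$ and
$\eta=\frac12\sqrt{\lambda L/T}$. If $T<16BC_0L$ we play arbitrarily.

\begin{thm}[Online learning without completeness or resets]
\label{thm:online}
Assume that one hypothesis gives the optimal value and an optimal action for
every state and task. Assume that $\K$ contains a $B$-envelope and
$|\K|\leq N$. Then the policies $\sigma_t$ played by this algorithm satisfy
\[
\E\sum_{t=1}^T\big(W^\ast(s_0,z_t)-W^{\sigma_t}(s_0,z_t)\big)\ \leq\
6H^2\,(BC_0\ln N)^{1/4}\,T^{3/4}.
\]
\end{thm}

For a single task, $O(H^8BC_0\ln N/\eps^4)$ episodes thus give a policy that is
$\eps$-optimal in expectation. Envelopes can come from several sources.

\begin{itemize}
\item \emph{Goal-dependent values.} If $\F$ is realizable, then by
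\eqref{eq:dom} the densities
\begin{equation}
\label{eq:env}
k_f(x|s,a)=v_f(s,x)\Big/\int v_f(s,g)\dd g
\end{equation}
include a $\Lambda$-envelope. So adding goal-dependent values as an auxiliary
output makes any realizable task learnable, with $BC_0=A\Lambda^2/H$.

In a countable space the goals themselves are tasks, with $r_g=\1_{s'=g}$ and
$W_f=\min(v_f,H)$. Theorem~\ref{thm:online} then applies to any sequence of
goals, and realizability of $\F$ is its only assumption.

\item \emph{Successor states of a random policy.} Let $m(s,g)$ be the
discounted density of arrivals at $g$ under uniformly random actions. Then
$m(s,\cdot)\geq p(\cdot|s,a)/A$. If a model $\hat m$ has mass $H$ and
$\hat m\geq m/K$, then $\hat m/H$ is an $AHK$-envelope. The error factor $K$
costs samples but causes no bias.

\item \emph{A wrong simulator.} If $\K=\{k\}$, the proof only uses
$\int p^2/k\leq B$ at each $(s,a)$. For Gaussian transitions with known
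covariance, and a mean known to within Mahalanobis distance $r$, this holds
with $B=e^{r^2}$ in any dimension.
\end{itemize}

\section{Learning Every Goal Online}
\label{sec:dirac}

Theorem~\ref{thm:online} bounds an additive error for each task. This says
nothing about goals of negligible probability. To control $\Reg$ we need one
more assumption, because goals can have a large total value and yet lie in a
region that no policy is likely to enter.

\begin{prop}[Bounded mass is not enough for unlikely goals]
\label{prop:tree}
For each integer $H\geq2$ there are two environments with two actions, and a
class with $N=2$ and $\Lambda=3H$ that is realizable for both, with the
following property. After $T$ episodes, the output $\pi$ of any learner
satisfies $\E\Reg(\pi,s_0)\geq(1-T2^{-H})/4$ in one of them.
\end{prop}

In this example, the value of a goal grows exponentially along the way to it.
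Excluding this is enough.

\begin{thm}[All goals by interaction alone]
\label{thm:dirac}
Assume that $\F$ is realizable and that, for a known $K\geq1$,
\begin{equation}
\label{eq:ratio}
v^\ast(s,g)\leq K\,v^\ast(s_0,g)\qquad\text{for all }s,g.
\end{equation}
For every $\eps\in(0,1)$, there is an algorithm that uses
$\mathrm{poly}(\Lambda,K,A,\ln N,1/\eps)$ episodes, each of expected length at
most $H+1$, and returns $\hat f\in\F$ with
$\E\Reg(\pi_{\hat f},s_0)\leq\eps$.
\end{thm}

Condition \eqref{eq:ratio} is unchanged if the value of a goal is rescaled, so
it puts no lower bound on the probability of reaching a goal.

The algorithm has three stages. First, it gathers the claims of the form ``if
$h$ is correct, then the states where $f$ conflicts with $h$ can be reached''.
It pursues goals drawn from those states, and applies the sharing rule to TD
errors computed \emph{with the reward left out}. Every claim then keeps being
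charged. But a correct hypothesis can only be charged for the missing reward,
which requires actual visits to the states in question. Second, the algorithm
applies the tests of Section~\ref{sec:offline} to the states found in this way.
Third, it chooses among the remaining policies by testing them on their own
trajectories. The details are in Appendix~\ref{app:dirac}.

\section{Discussion: Strengths and Limitations}
\label{sec:discussion}

These results give a precise form to the idea that a richer object can be
easier to learn. The values for all goals contain a bound on where the agent
can go. This bound takes over the role of Bellman completeness, and for
ordinary rewards it can be very loose.

Several things are not proved here. The algorithms enumerate a finite class,
and we say nothing about gradient-based TD. Realizability of the values is
assumed to be exact. We do not claim that the exponents are optimal, and those
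of Theorem~\ref{thm:dirac} are large. Finally, our hypotheses are densities
with respect to a known measure. This is one of the parameterizations in
\cite{BTO}. Their main one uses the unknown data distribution as the reference,
and our theorems do not cover it.

\appendix

\section{Three Standard Lemmas}

Let $\gap(s,a,g)=v^\ast(s,g)-p(g|s,a)-\gamma\int p(x|s,a)v^\ast(x,g)\dd x$. By
\eqref{eq:bellman}, it lies in $[0,v^\ast(s,g)]$.

\begin{lem}[Performance difference]
\label{lem:pd}
If $\F$ is realizable, then for every $\pi$, every $s$, and almost every $g$,
\[
v^\ast(s,g)-v^\pi(s,g)=\int M^{\pi(\cdot,g)}(s,\mathrm{d}x)\,\gap(x,\pi(x,g),g).
\]
\end{lem}

\begin{proof}
Unroll the definition of $\gap$ for $t$ steps along $\pi(\cdot,g)$. The
remainder is $\gamma^t\E\,v^\ast(x_t,g)$. By \eqref{eq:dom}, the sum of these
remainders over $t$ is at most $\int V^\ast(s,\mathrm{d}x)v^\ast(x,g)$, whose
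integral over $g$ is at most $\Lambda^2$. So the remainder tends to $0$ for
almost every $g$.
\end{proof}

\begin{lem}[Change of measure]
\label{lem:cs}
Let $w$ be a distribution over agents and $\bar d=\E_{i\sim w}d^{\sigma_i}$.
For any jointly measurable functions $y_i(s,a)$,
\[
\E_{i\sim w}\,d^{\sigma_i}(|y_i|)\leq\sqrt{C_0\,\bar d\big(\E_{i\sim w}y_i^2\big)}.
\]
\end{lem}

\begin{proof}
The measure $\mu(\mathrm{d}s,a)=V^\ast(s_0,\mathrm{d}s)/H$ has mass at most
$C_0$. By \eqref{eq:dom}, $d^{\sigma_i}$ has a density $\chi_i\in[0,1]$ with
respect to $\mu$. Since $\chi_i^2\leq\chi_i$, two applications of
Cauchy--Schwarz give
\[
\int\E_i\,\chi_i|y_i|\dd\mu
\leq\int\sqrt{\E_i\chi_i}\,\sqrt{\E_iy_i^2}\dd\mu
\leq\Big(C_0\int\E_i\chi_i\;\E_iy_i^2\dd\mu\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lem}[Exponential weights]
\label{lem:hedge}
Let $w_1$ be uniform on a set of size at most $e^L$, and let
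$w_{t+1}\propto w_te^{-\eta\ell_t}$ with $\eta|\ell_t|\leq1$. Then for every
element $f$,
\[
\sum_{t=1}^T\big(\E_{w_t}\ell_t-\ell_t(f)\big)
\leq\frac L\eta+\eta\sum_{t=1}^T\E_{w_t}\ell_t^2 .
\]
\end{lem}

\begin{proof}
Since $w_{T+1}(f)\leq1$, we have
$-L-\eta\sum_t\ell_t(f)\leq\sum_t\ln\E_{w_t}e^{-\eta\ell_t}$. Now use
$e^{-x}\leq1-x+x^2$ for $|x|\leq1$, and $\ln(1+x)\leq x$.
\end{proof}

\section{Proofs for Section~\ref{sec:offline}: Fixed Datasets}

\paragraph{Measurability.}
This paragraph can be skipped for countable spaces. The space $L^1(\St)$ is
Polish, and $\viol_f$ is a Borel function of $(s,a,q)$. So the set
$\{(s,a,q):q\in\Pc_h(s,a)\}$ is Borel. The infimum of a Borel function over the
sections of a Borel set is universally measurable, and is attained to within
any $\tau>0$ by a universally measurable selection
\cite[Propositions~7.47 and~7.50]{BS}. This applies to all infima over $q$
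below. A universally measurable selection agrees with a Borel one outside a
null set of any given $\sigma$-finite measure, and a Borel map into $L^1$ has a
jointly Borel version.

\paragraph{Proof of Proposition~\ref{prop:notmodel}.}
The states are $s_0$, contexts $1,\dots,m$, and three absorbing states indexed
by $\Z/3\Z$. The actions are also indexed by $\Z/3\Z$. From $s_0$, every action
leads to a uniform context. From context $x$, action $a$ leads to $a$ or to
$a+o_x$ with equal probability, where $o\in\{-1,1\}^m$ specifies the
environment.

For a context $x$ and an absorbing state $g$, we have $v^\ast(x,g)=H/2$,
$v^\ast(s_0,g)=\gamma H/2$, $v^\ast(g,g)=H$ and $v^\ast(s_0,x)=1/m$. All other
values are $0$. Playing $g$ is optimal for an absorbing goal $g$, and any
action is optimal for the other goals. None of this depends on $o$, and the
mass is at most $1+3H/2\leq3H$.

Give reward $1$ for each arrival at the absorbing states $0$ and $1$. Playing
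$0$ if $o_x=1$, and $1$ if $o_x=-1$, reaches them surely. Every other choice
reaches them with probability $1/2$. Draw $o$ uniformly. After $m/2$ episodes
at least half of the contexts are unvisited, and at these any action succeeds
with conditional probability at most $3/4$. The expected loss is at least
$\gamma H/8$. \qed

\paragraph{Proof of Proposition~\ref{prop:stable}.}
Fix $f$, $s$ and $\tau>0$. Choose a Borel transition density $\tilde p$ with
$\tilde p(\cdot|x,a)\in\Pc_\fs(x,a)$ for all $(x,a)$, and such that
\[
\viol_f(x,a,\tilde p(\cdot|x,a))\leq D_{f,\fs}(x,a)+\tau
\]
for $x=s$ and almost every $x$. On the exceptional null set we use the true
density, which belongs to $\Pc_\fs(x,a)$. Tildes will refer to this surrogate
environment, and $\tilde P_a$ acts on the first argument of a function of
$(x,g)$.

By the definition of $\Pc_\fs$,
\begin{equation}
\label{eq:super}
v^\ast(x,g)\geq\tilde p(g|x,a)+\gamma\tilde P_av^\ast(x,g),
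\quad\text{with equality if }a=\pi_\fs(x,g).
\end{equation}
This holds for each $(x,a)$ and almost every $g$. By Fubini's theorem, for
almost every $g$ it holds at $x=s$ and at almost every $x$. Since transitions
have densities, it then holds almost surely along any surrogate trajectory from
$s$. Iterating \eqref{eq:super} along a policy $\sigma$ gives
$\sum_t\gamma^t\,\tilde\E\,\tilde p(g|x_t,a_t)\leq v^\ast(s,g)$ for almost
every $g$. That is,
\begin{equation}
\label{eq:surrogate}
\tilde M^\sigma(s,\cdot)\leq V^\ast(s,\cdot)\qquad\text{for every policy }\sigma.
\end{equation}

Let $e(x,g)$ be the sum over $a$ of the integrands defining
$\viol_f(x,a,\tilde p(\cdot|x,a))$. Then, in the same almost everywhere sense,
\begin{align*}
v_f(x,g)&\geq\tilde p(g|x,a)+\gamma\tilde P_av_f(x,g)-e(x,g)
&&\text{for all }a,\\
v_f(x,g)&\leq\tilde p(g|x,a)+\gamma\tilde P_av_f(x,g)+e(x,g)
&&\text{for }a=\pi_f(x,g).
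\end{align*}
Put $\xi=v_f-v^\ast$ and subtract \eqref{eq:super}. For $a=\pi_f(x,g)$ we get
$\xi\leq\gamma\tilde P_a\xi+e$. For $a=\pi_\fs(x,g)$ we get
$-\xi\leq-\gamma\tilde P_a\xi+e$. Let $\sigma_g(x)$ be the first of these
actions if $\xi(x,g)\geq0$, and the second otherwise. Then
\[
|\xi|(x,g)\leq e(x,g)+\gamma\tilde P_{\sigma_g(x)}|\xi|(x,g).
\]
Iterate this from $s$. The remainder tends to $0$ for almost every $g$, by
\eqref{eq:surrogate} and the argument of Lemma~\ref{lem:pd}. Using
\eqref{eq:surrogate} again,
\[
|\xi|(s,g)\leq\int\tilde M^{\sigma_g}(s,\mathrm{d}x)\,e(x,g)
\leq\int V^\ast(s,\mathrm{d}x)\,e(x,g).
\]
The last measure no longer depends on $g$. Integrating over $g$ gives
$\int|\xi|(s,g)\dd g\leq(V^\ast D_{f,\fs})(s)+A\Lambda\tau$. Let $\tau\to0$.
\qed

\paragraph{Proof of Proposition~\ref{prop:tests}.}
Fix $(s,a)$. If $\Pc_h(s,a)$ is empty, take $\theta=0$. Otherwise, the
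admissible functions of $g$ form a convex, weak-$\ast$ compact subset $\Theta$
of $L^\infty$. The map $(\theta,q)\mapsto\int\theta R_f(s,q)$ is affine and
continuous in each variable. For such a map on a product of two convex sets,
one of them compact, the minimax theorem \cite{Sion} gives
\[
D_{f,h}(s,a)=\inf_{q\in\Pc_h(s,a)}\,\max_{\theta\in\Theta}\int\theta R_f(s,q)
=\max_{\theta\in\Theta}\,\inf_{q\in\Pc_h(s,a)}\int\theta R_f(s,q).
\]

It remains to choose $\theta$ measurably in $(s,a)$. Take a countable family of
Borel functions $\theta^j\colon\St\to[-1,1]$ such that every Borel function
with these values is an almost everywhere limit of members of the family. Each
$q\in\Pc_h(s,a)$ satisfies $q\leq v_h(s,\cdot)$. So all the functions
$|R_f(s,q)|$ are bounded by the single integrable function
\[
v_h(s,g)+\gamma\int v_h(s,x)\,v_f(x,g)\dd x+v_f(s,g).
\]
By dominated convergence, one of the admissible functions
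$\max(\theta^j,-\1_{\pi_f(s,\cdot)=a})$ attains the maximum to within $\tau$.
Take the first such $j$. \qed

\medskip
The next lemma collects what we need about the tests. Let
\[
\Gamma_f(s,a)=\int\1_{\pi_f(s,g)=a}\,\gap(s,a,g)\dd g,
\]
and let $\bar U_{f,h}(s,a)$ be the mean of $U_{f,h}$ over
$s'\sim p(\cdot|s,a)$.

\begin{lem}
\label{lem:means}
Assume that $\F$ is realizable. For all $f,h$ and $(s,a)$:
\begin{enumerate}
\item[(a)] $\bar U_{\fs,h}(s,a)\leq0$;
\item[(b)] $D_{f,\fs}(s,a)\leq\bar U_{f,\fs}(s,a)+\tau_n$;
\item[(c)] $\Gamma_f(s,a)\leq\bar U_{f,f}(s,a)+2(V^\ast D_{f,\fs})(s)$.
\end{enumerate}
Moreover, for $n$ i.i.d.\ transitions, with probability at least $1-\delta$
every $\hat U_{f,h}$ is within $\tau_n$ of its expectation.
\end{lem}

\begin{proof}
The true density lies in $\Pc_\fs(s,a)$. This gives (a) by admissibility, and
(b) by Proposition~\ref{prop:tests}. (For $f=\fs$, both $D_{f,\fs}$ and
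$\bar U_{f,\fs}$ vanish.)

For (c), put $\xi=v_f-v^\ast$. Then
\[
\gap(s,a,g)=-R_f(s,p(\cdot|s,a))(g)-\xi(s,g)+\gamma P_a\xi(s,g).
\]
Integrate over $\{g:\pi_f(s,g)=a\}$. The first term gives $\bar U_{f,f}(s,a)$.
By Proposition~\ref{prop:stable}, the other two give at most
$V^\ast D_{f,\fs}+\gamma P_aV^\ast D_{f,\fs}$. This is at most
$2V^\ast D_{f,\fs}$ by \eqref{eq:dom}.

The last claim is Hoeffding's inequality on $[-2\Lambda,2\Lambda]$, with a
union bound over at most $N^2$ pairs.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:offline}.}
Work on the event of Lemma~\ref{lem:means}, and write $f=\hat f$. By (a),
$\max_h\hat U_{\fs,h}\leq\tau_n$. So the same holds for $f$, and
$\rho(\bar U_{f,h})\leq2\tau_n$ for all $h$. By \eqref{eq:conc} and (b),
\[
\rho_S(V^\ast D_{f,\fs})\leq C\,\E_{(s,a)\sim\rho}D_{f,\fs}(s,a)\leq3C\tau_n .
\]
By (c), $\rho(\Gamma_f)\leq2\tau_n+6C\tau_n\leq8C\tau_n$, since $C\geq1$.
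Finally, Lemma~\ref{lem:pd}, \eqref{eq:dom} and \eqref{eq:conc} give
\[
\E_{s\sim\rho_S}\Reg(\pi_f,s)
\leq\sum_a\int(\rho_SV^\ast)(\mathrm{d}x)\,\Gamma_f(x,a)
\leq C\rho(\Gamma_f)\leq8C^2\tau_n .
\]
This is the announced bound. \qed

\section{Proofs for Section~\ref{sec:online}: Sharing}

\paragraph{Proof of Proposition~\ref{prop:share}.}
All the vectors $u_j$ have norm at most $1$, so $|c_t(j)|\leq1/\lambda$. Also
\[
\E_jc_t(j)^2=\big\langle u_{i_t},\Sigma(\Sigma+\lambda)^{-2}u_{i_t}\big\rangle
\leq\sup_{x\geq0}\frac{x}{(x+\lambda)^2}=\frac1{4\lambda}.
\]

\emph{Step 1: the part of the error that is not shared.} Fix a round $t$, its
past, and a pair $(s,a)$, which we omit from the notation. Define
\[
\Phi\colon L^2(k_t)\to L^2(w_t),\qquad(\Phi\psi)(i)=\langle u_i,\psi\rangle .
\]
Then $\Sigma=\Phi^\ast\Phi$. View $\bar u=(\bar u_j)_j$ as an element of
$L^2(w_t)$. Given that agent $i$ was played and ended at $(s,a)$, the mean of
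$\E_jb_t(j)$ over $s'_t$ is
\[
\E_j\big[\langle u_i,(\Sigma+\lambda)^{-1}u_j\rangle\,\bar u_j\big]
=\big(\Phi(\Phi^\ast\Phi+\lambda)^{-1}\Phi^\ast\bar u\big)(i)
=\bar u_i-y_i ,
\]
where $y=J\bar u$ and $J=\lambda(\Phi\Phi^\ast+\lambda)^{-1}$. This identity
holds for $w_t$-almost every $i$. That suffices, because all the
$d^{\sigma_i}$ are dominated by one measure. By the spectral theorem,
\begin{equation}
\label{eq:J}
\norm{J}\leq1,\qquad
\norm{J\Phi}\leq\sup_{x\geq0}\frac{\lambda x}{x^2+\lambda}=\frac{\sqrt\lambda}2 .
\end{equation}

\emph{Step 2: this part is small.} Let $k^\ast\in\K$ be a $B$-envelope, and put
$X=k^\ast/k_t$. This ratio is defined wherever $p>0$, since
$\omega_t(k^\ast)>0$. Let $G=\{p>0,\ \beta X\leq1\}$. Then
\[
\bar u=\Phi(p\1_G/k_t)+\bar u',\qquad\text{with }|\bar u'_j|\leq p(G^c)
\text{ for all }j.
\]
By \eqref{eq:J} and $p\leq Bk^\ast$,
\begin{align*}
\E_{i\sim w_t}y_i^2
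&\leq\frac\lambda2\int_G\frac{p^2}{k_t}+2\,p(G^c)^2
\leq\frac{\lambda B}{2\beta}\int_Gp\,\beta X+2\,p(G^c)\\
&\leq\frac{\lambda B}{2\beta}\int p\,\min(\beta X,1).
\end{align*}
The last step uses $\lambda\geq4\beta$ and $B\geq1$.

\emph{Step 3: learning the envelope.} Let $X_t$ be the value of $X$ at the
observed transition. The weights $\omega_t$ sum to $1$ for all $t$, so
$\omega_{T+1}(k^\ast)\leq1$. This gives
$\sum_t\ln(1-\beta+\beta X_t)\leq L$. Since $\beta\leq1/4$,
\[
\ln(1-\beta+\beta X_t)\geq\ln(1-\beta)+\ln(1+\beta X_t)
\geq-2\beta+(\ln2)\min(\beta X_t,1).
\]
Hence $\sum_t\min(\beta X_t,1)\leq3L/\ln2$. Together with Step 2 and
$\beta=L/T$, this gives
\begin{equation}
\label{eq:ysum}
\E\sum_t\E_{i\sim w_t}\,y_i(s_t,a_t)^2\leq\frac{3}{2\ln2}\,\lambda BT
\leq4\lambda BT .
\end{equation}

\emph{Step 4: conclusion.} By Step 1, the difference between the two sums in
the statement is $\E\sum_t\E_{i\sim w_t}d^{\sigma_i}(y_i)$. Given the past,
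$(s_t,a_t)$ has law $\E_{i\sim w_t}d^{\sigma_i}$. So by Lemma~\ref{lem:cs},
Cauchy--Schwarz and \eqref{eq:ysum}, this difference is at most
$\sqrt{TC_0\cdot4\lambda BT}$ in absolute value. \qed

\paragraph{Proof of Theorem~\ref{thm:online}.}
If $T<16BC_0L$, the regret is at most $HT\leq2H(BC_0L)^{1/4}T^{3/4}$. Otherwise
$4L/T\leq\lambda\leq1$. Also $|u_f|\leq1$, because $1+\gamma H=H$. So
Proposition~\ref{prop:share} applies. We omit the arguments $(s_0,z_t)$ of the
value functions. By telescoping,
\[
d^{\sigma_f}(\bar u_f)=H^{-2}(W_f-W^{\sigma_f}).
\]
The correct hypothesis $\fs$ has $\bar u_\fs=0$, so $\E\,b_t(\fs)=0$. With
$\ell_t(f)=b_t(f)-H^{-2}W_f$, we obtain
\begin{align*}
H^{-2}\,\E\sum_t(W^\ast-W^{\sigma_t})
&=\E\sum_t\E_{f\sim w_t}\big[H^{-2}(W^\ast-W_f)+d^{\sigma_f}(\bar u_f)\big]\\
&\leq\E\sum_t\big(\E_{w_t}\ell_t-\ell_t(\fs)\big)+2T\sqrt{BC_0\lambda}.
\end{align*}
We have $|\ell_t|\leq2/\lambda$, $\eta\leq\lambda/4$, and
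$\E_{w_t}\ell_t^2\leq1/(2\lambda)+2\leq3/\lambda$. By Lemma~\ref{lem:hedge},
the first term is at most $L/\eta+3\eta T/\lambda\leq4\sqrt{LT/\lambda}$. With
our choice of $\lambda$, the total is at most $6(BC_0L)^{1/4}T^{3/4}$. \qed

\section{Proofs for Section~\ref{sec:dirac}: All Goals Online}
\label{app:dirac}

\paragraph{Proof of Proposition~\ref{prop:tree}.}
The states are the binary words of length at most $H$, the pairs $(x,b)$ with
$x$ a word of length $H$ and $b\in\{0,1\}$, and a sink. The initial state is
the empty word. From a word $x$ of length less than $H$, action $a\in\{0,1\}$
leads to $xa$ or to the sink with equal probability. From a word $x$ of length
$H$, it leads to $(x,a\oplus o)$, where $o\in\{0,1\}$ specifies the
environment. All other states lead to the sink. The class consists of one
correct hypothesis for each $o$.

From any state, the words contribute at most $\sum_t\gamma^t=H$ to the mass of
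$v^\ast$, the pairs at most $2$, and the sink at most $H$. So the mass is at
most $3H$.

Each of the $2^{H+1}$ pairs has optimal value $\gamma^H2^{-H}$ at $s_0$. A
given goal-dependent policy can reach a given pair for at most one value of
$o$. So its regret, averaged over $o$, is at least $\gamma^H\geq1/4$. The
observations do not depend on $o$ unless a word of length $H$ is visited. In
$T$ episodes, this has probability at most $T2^{-H}$. \qed

\paragraph{Proof of Theorem~\ref{thm:dirac}.}
Write $\nu_f=v_f(s_0,\cdot)$ and $\nu^\ast=\nu_\fs$. Discard the hypotheses
that do not satisfy $v_f(s,g)\leq K\nu_f(g)$ everywhere; $\fs$ remains. Let
$\K$ be the family \eqref{eq:env}, so that $B=\Lambda$, and let
$C_0=A\Lambda/H$. Set
\[
L=2\ln N,\qquad\kappa=\frac1{HK},\qquad
\lambda=\frac{\kappa^2}{36\Lambda C_0},\qquad
T=\Big\lceil\frac{36L}{\lambda\kappa^2}\Big\rceil,
\]
\[
\zeta=\frac{\eps^2}{36H^2K^2\Lambda^2AC_0},\qquad
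\alpha=\frac{\zeta}{6A\Lambda K},\qquad
T'=\Big\lceil\frac{16\Lambda^2L}{\zeta^2}\Big\rceil,\qquad
\delta=\frac{\eps}{2\Lambda}.
\]
Let $n$ be the least integer with $\tau_n\leq\lambda\alpha\kappa/10$. The
algorithm uses at most $nT+T'$ episodes. This is polynomial as claimed, since
$H\leq\Lambda$.

\medskip
\emph{Stage 1: finding the states where hypotheses conflict.} Let
$\varphi_{f,h}(s)=D_{f,h}(s)/(2A\Lambda)\in[0,1]$. Call $(f,h)$ a \emph{claim}
if $\int\nu_h\varphi_{f,h}\geq\alpha$. We construct a distribution $\mu$ on
states such that
\begin{equation}
\label{eq:explore}
\mu(\varphi_{f,\fs})\geq\lambda\alpha\kappa/3
\qquad\text{whenever $(f,\fs)$ is a claim.}
\end{equation}
If there are no claims, take $\mu=\delta_{s_0}$.

Otherwise, apply the sharing rule for $T$ rounds. An agent is a triple
$(f,h,g)$. The claim $(f,h)$ is drawn from exponential weights, and then $g$ is
drawn with density proportional to $\nu_h\varphi_{f,h}$. This agent has policy
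$\pi_h(\cdot,g)$ and error
\[
u_{f,h,g}(s,a,s')=\1_{\pi_h(s,g)=a}\,
\frac{v_h(s,g)-\gamma v_h(s',g)}{K\nu_h(g)}\in[-1,1].
\]
The loss of a claim is $\ell_t(f,h)=\E_g\,b_t(f,h,g)$, and the learning rate is
$\eta=\sqrt{\lambda L/T}\leq\lambda$. Let $\mu$ be the law of $s'_t$, for $t$
uniform in $\{1,\dots,T\}$, over all the randomness of this procedure.

By telescoping, every agent $i$ has $d^{\sigma_i}(\bar u_i)=(1-\gamma)/K=\kappa$.
In Proposition~\ref{prop:share}, the error term is
$2T\sqrt{\Lambda C_0\lambda}=T\kappa/3$. By Jensen's inequality, the weighted
mean of $\ell_t^2$ is at most $1/(4\lambda)$. So the bound in
Lemma~\ref{lem:hedge} is at most $2\sqrt{LT/\lambda}\leq T\kappa/3$. Therefore
\emph{every} claim satisfies
\begin{equation}
\label{eq:charged}
\E\sum_t\ell_t(f,h)\geq T\kappa/3 .
\end{equation}

Now let $h=\fs$. By \eqref{eq:bellman},
\[
\bar u_{f,\fs,g}(s,a)=\1_{\pi_\fs(s,g)=a}\,\frac{p(g|s,a)}{K\nu^\ast(g)} .
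\]
The density of $g$ is at most $\nu^\ast\varphi_{f,\fs}/\alpha$, and
$|c_t|\leq1/\lambda$. So the mean of $\ell_t(f,\fs)$ over $s'_t$ is at most
\[
\frac1{\lambda\alpha}\int\varphi_{f,\fs}(g)\,p(g|s_t,a_t)\dd g .
\]
This integral is the conditional mean of $\varphi_{f,\fs}(s'_t)$. Summing over
$t$ and using \eqref{eq:charged} proves \eqref{eq:explore}.

\medskip
\emph{Stage 2: testing the values.} Draw $n$ independent transitions with
$s\sim\frac12(\mu+\delta_{s_0})$ and $a$ uniform. To obtain one with
$s\sim\mu$, perform Stage 1 afresh up to a uniform round $t$, and extend that
episode by one step. Let $\F_0$ be the set of $f$ with
$\max_h\hat U_{f,h}\leq\tau_n$. If it is empty, return any hypothesis.

From now on, condition on these data, and assume that the event of
Lemma~\ref{lem:means} holds. Then $\fs\in\F_0$ by (a). Let $f\in\F_0$ and
$\varphi=\varphi_{f,\fs}$. The mean of $D_{f,\fs}(s,a)$ under the sampling
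distribution is $\Lambda(\mu(\varphi)+\varphi(s_0))$, and by (b) it is at most
$3\tau_n$. So
\[
\mu(\varphi)+\varphi(s_0)\leq3\tau_n<\lambda\alpha\kappa/3 .
\]
By \eqref{eq:explore}, $(f,\fs)$ is not a claim. Thus
$\int\nu^\ast\varphi<\alpha$, and also $\varphi(s_0)\leq\alpha$. Hence
$V^\ast\varphi(s_0)\leq2\alpha$, and $d^\sigma(\varphi)\leq2\alpha$ for every
$\sigma$ by \eqref{eq:dom}. By \eqref{eq:ratio},
$V^\ast\varphi\leq\varphi+K\alpha$ everywhere. Multiplying by $2A\Lambda$ and
using Proposition~\ref{prop:stable}, we get for all $f\in\F_0$ and all
$\sigma$,
\begin{equation}
\label{eq:close}
\int|\nu_f-\nu^\ast|\leq\zeta,\qquad d^\sigma(V^\ast D_{f,\fs})\leq\zeta .
\end{equation}

\medskip
\emph{Stage 3: choosing the policy.} Run exponential weights $w_t$ on $\F_0$
for $T'$ rounds, with rate $\sqrt{L/T'}/(2\Lambda)$. At round $t$, draw
$f'\sim w_t$, draw $g$ with density proportional to $\nu_{f'}$, and run
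$\pi_{f'}(\cdot,g)$ with its last action replaced by a uniform one. (The length
of a run can be drawn in advance.) The loss of each $f$ is $U_{f,f}$ at the
last transition. Finally, return $\hat f\sim w_t$ for a uniform $t$.

Let $\bar d_t$ be the law of the state $s_t$ given the past, and put
$\Gamma_f(s)=\sum_a\Gamma_f(s,a)$. By Lemma~\ref{lem:means}(c) and
\eqref{eq:close}, the conditional mean loss of $f$ is at least
$\bar d_t(\Gamma_f)/A-2\zeta$. That of $\fs$ is $0$. The bound in
Lemma~\ref{lem:hedge} is at most $4\Lambda\sqrt{LT'}\leq T'\zeta$. Therefore
\begin{equation}
\label{eq:dagger}
\frac1{T'}\,\E\sum_t\bar d_t\big(\E_{f\sim w_t}\Gamma_f\big)\leq3A\zeta .
\end{equation}

It remains to pass from the mixture $\bar d_t$ to the trajectories of each
policy for its own goal. Define
\[
y_{f,g}(s)=\min\Big(\frac{\gap(s,\pi_f(s,g),g)}{K\nu_f(g)},\,1\Big),
\]
with $y_{f,g}=0$ if $\nu_f(g)=0$. By \eqref{eq:ratio}, the gap is at most
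$K\nu^\ast(g)$. So it is at most
$K\nu_f(g)\,y_{f,g}(s)+K|\nu^\ast(g)-\nu_f(g)|$. Let $\E_g$ denote the mean
over $g$ with density proportional to $\nu_f$. By Lemma~\ref{lem:pd} and
\eqref{eq:close},
\[
\Reg(\pi_f,s_0)\leq HK\big(\Lambda\,\E_g\,d^{\pi_f(\cdot,g)}(y_{f,g})+\zeta\big).
\]
Since $\int\nu_f\geq1$ and $K\geq1$, we have
$\E_g\,y_{f,g}^2\leq\E_g\,y_{f,g}\leq\Gamma_f$. Apply Lemma~\ref{lem:cs} to the
agents $(f,g)$, then Jensen's inequality and \eqref{eq:dagger}:
\[
\E\Reg(\pi_{\hat f},s_0)\leq HK\big(\Lambda\sqrt{3AC_0\zeta}+\zeta\big)
\leq3HK\Lambda\sqrt{AC_0\zeta}=\eps/2 .
\]
The event of Lemma~\ref{lem:means} fails with probability at most $\delta$, and
the regret is always at most $\Lambda$. This adds at most $\eps/2$. \qed

\end{document}
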